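# How Few Pairwise Preferences Suffice to Rank a Graph? An Independence-Number Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to rank the $n$ nodes of a graph $G$ from $m$ randomly chosen pairwise preferences. Saha, Shivanna and Bhattacharyya (2019) showed that their algorithm *Pref-Rank*, with a suitable Kronecker product embedding, is consistent with sample complexity $O((n^2\vartheta(G))^{2/3})$, where $\vartheta$ is the Lovász number. Methods that ignore the graph need $\Theta(n)$ pairs. For the same algorithm and the same class of embeddings, we reduce the sample complexity to the independence number $\alpha(G)\le\vartheta(G)$, and show that this is tight on unions of cliques. As in the earlier theorem, the embedding may depend on the true ranking.

We then remove this dependence for rankings that respect the graph. Suppose that normalized ranks differ from their neighbourhood averages by at most $\eta$ in root mean square. A polynomial-time learner that sees only the graph and the sample attains expected Kendall's tau loss $O(\min\{\eta+\kappa(G)/m,\ n/m\})$, where $\kappa(G)=\sum_i(1+\deg i)^{-1}\le\alpha(G)$. A minimax lower bound on unions of cliques matches this rate up to a constant factor.

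## 1 Introduction

Ordering items from comparisons of pairs is a basic task in search and recommendation. Often the learner cannot choose the pairs, but does know a graph that links similar items. We ask how much data such a graph can save.

**Table 1.** Number of random pairs sufficient for Kendall's tau loss $O(\varepsilon)$. The locality parameters $\eta_2\le\eta_\infty$ are defined in Sec. 2.1.

| Reference | Assumption | Embedding may depend on the ranking | Sample complexity |
|---|---|---|---|
| Saha et al. (2019), Kron-Lab | none | yes | $O((n^2\vartheta(G))^{2/3})$, fixed $\varepsilon$ |
| Wauthier et al. (2013) | none | no | $\Theta(n)$, fixed $\varepsilon$ |
| Bousquet et al. (2020), SVM | none | no | $O(n/\varepsilon)$ |
| Thm. 6(a), Kron-Lab | none | yes | $O(\alpha(G)/\varepsilon^5)$ |
| Cor. 4(a), PD-Lab | none | yes | $O(\chi(\bar G)/\varepsilon)$ |
| Thm. 6(b), Kron-Lab | $\eta_\infty\le\varepsilon$ | no | $O(\alpha(G)/\varepsilon^4)$ |
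| Thm. 5, spectral | $\eta_2\le\varepsilon$ | no | $O(\kappa(G)/\varepsilon)$ |

**Related Work.** Agarwal (2010) studied ranking on graphs with Laplacian regularization. The closest work is that of Saha et al. (2019), which builds on Shivanna and Bhattacharyya (2014). Write $N=\binom n2$ and $f=m/N$. Their main result (Theorem 10 there) states that, for some embedding in a class called Kron-Lab, the loss of Pref-Rank is

$$
O\left(\Big(\frac{\vartheta(G)}{nf}\sqrt{\frac{1-f}{f}}\Big)^{1/2}+\sqrt{\frac{\ln n}{Nf}}\right) \tag{1}
$$

with probability at least $1-1/N$. The resulting sample complexity is at least $n^{4/3}$ on every graph.

A stronger benchmark comes from ignoring the graph. Wauthier et al. (2013) show that $\Theta(n)$ pairs are necessary and sufficient for a fixed expected loss. The SVM bound of Bousquet et al. (2020), applied to differences of standard basis vectors, gives loss $O(n/m)$ for independent samples. Mao et al. (2018) prove that $n/m$ is the minimax rate under constant noise. A graph is therefore useful only if it brings the sample size below $n$.

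Sublinear bounds are known in parametric models with item features (Niranjan and Rajkumar 2017; Saha and Rajkumar 2024). The latter bound is in terms of a number of independent items in a feature-based Bradley–Terry–Luce model. We assume neither features nor a parametric model. Varma et al. (2020) spread comparisons along a similarity kernel, much as our Kronecker embedding does, and evaluate that method empirically.

**Problem Setting.** In (1), the ranking is fixed before the embedding is asserted to exist. Such a statement measures what a class of embeddings can express, but does not tell a learner which embedding to use. We treat both this existence question and the question in which the learner must build the embedding from $G$. For the second, some link between the graph and the ranking is necessary (Thm. 9).

**Our Contributions.**

- *Consistency at the independence number.* In the setting of (1), Pref-Rank is consistent whenever $m/\alpha(G)\to\infty$ (Thm. 6). For a union of $k$ cliques, this replaces $n^{4/3}k^{2/3}$ by $k$, which is optimal for equal cliques (Prop. 8).
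- *Consistency with difference embeddings.* The class PD-Lab achieves loss $O(\chi(\bar G)/m)$ (Cor. 4). Its consistency was left open by Saha et al.
- *An optimal learner.* An embedding computed from $G$ gives the rate $\min\{\eta_2+\kappa(G)/m,\ n/m\}$, without knowledge of $\eta_2$ (Thm. 5). This is never worse in order than the graph-free rate, and it is minimax optimal on unions of equal cliques (Thm. 9).

All proofs are in the appendix.

## 2 Preliminaries and Problem Statement

**Notations.** Let $G=([n],E)$ be a simple graph with $n\ge2$ and adjacency matrix $A_G$. Put $\mathcal P_n=\{(i,j):1\le i<j\le n\}$, $N=|\mathcal P_n|$ and $(t)_+=\max\{t,0\}$. Norms are Euclidean unless marked, and all implied constants are absolute. The Caro–Wei bound (Caro 1979; Wei 1981) and the sandwich theorem (Lovász 1979) give

$$
\kappa(G):=\sum_{i=1}^n\frac1{1+\deg i}\ \le\ \alpha(G)\ \le\ \vartheta(G)\ \le\ \chi(\bar G).
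$$

**Orthonormal Representations.** $\mathrm{Lab}(G)$ is the set of matrices $U=[u_1,\dots,u_n]$ with unit columns such that $u_i\perp u_j$ for distinct non-adjacent $i,j$. Any matrix $U$ with $n$ columns gives two embeddings of $\mathcal P_n$:

- the *Kronecker embedding* $\tilde u_{ij}=u_i\otimes u_j$;
- the *difference embedding* $\tilde u_{ij}=u_i-u_j$.

Letting $U$ range over $\mathrm{Lab}(G)$ gives the classes Kron-Lab$(G\boxtimes G)$ and PD-Lab$(G)$ of Saha et al., respectively.

### 2.1 Problem Statement

The true ranking is a permutation $\sigma^*$ of $[n]$. A pair $(i,j)\in\mathcal P_n$ has label $y_{ij}=1$ if $\sigma^*(i)<\sigma^*(j)$, and $y_{ij}=-1$ otherwise. The learner receives $G$ and the labels of a uniformly random set $S\subseteq\mathcal P_n$ of size $m\ge1$. We write $f=m/N$.

**Locality.** Let $x_i=1-\sigma^*(i)/n$. Let $P$ be the matrix that averages over closed neighbourhoods: $P_{ij}=1/(1+\deg i)$ if $j=i$ or $j$ is adjacent to $i$, and $P_{ij}=0$ otherwise. Define

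$$
\eta_\infty=\max_{\{i,j\}\in E}|x_i-x_j|,\qquad \eta_2=\frac{\|(I-P)x\|}{\sqrt n},
$$

with $\eta_\infty=0$ if $E$ is empty. The first parameter is the edgewise locality of Saha et al., with the scale of the scores fixed by using normalized ranks. We always have $\eta_2\le\eta_\infty$. A small $\eta_2$ is a much weaker requirement, since it allows some edges to join items of very different rank.

### 2.2 Learner's Objective

Kendall's tau loss $d_K$ is the fraction of the $N$ pairs that the output $\hat\sigma$ orders wrongly. Spearman's footrule loss is $d_S=\|\hat\sigma-\sigma^*\|_1/N$. With this normalization, $d_K\le d_S\le2d_K$ (Diaconis and Graham 1977). We write $d$ for either loss. A method is *consistent* along a sequence of instances if $d(\sigma^*,\hat\sigma)\to0$ in probability.

## 3 The Pref-Rank Algorithm

We recall the algorithm of Saha et al. It has a parameter $C>0$.

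**Step 1.** Fix an embedding $(\tilde u_e)_{e\in\mathcal P_n}$.

**Step 2.** For $T\subseteq\mathcal P_n$, let $w_T$ be the unique minimizer of

$$
F_T(w)=\tfrac12\|w\|^2+C\sum_{e\in T}(1-y_ew^\top\tilde u_e)_+ .
$$

Compute the scores $\phi_{ij}=w_S^\top\tilde u_{ij}$ for all $(i,j)\in\mathcal P_n$.

**Step 3.** Award the pair $(i,j)$ to $i$ if $\phi_{ij}>0$, and to $j$ if $\phi_{ij}<0$. Let $c(i)$ be the number of pairs awarded to $i$. Output the nodes in decreasing order of $c$.

Our upper bounds hold however ties are broken.

### 3.1 Generalization Error of Pref-Rank

With a difference embedding, Step 2 is the ranking SVM (Joachims 2002). Its loss is controlled by the dimension of the embedding and by how well the embedding approximates $x$.

**Theorem 1 (Error with difference embeddings).** *Fix $U\in\mathbb R^{r\times n}$ and $v\in\mathbb R^r$ with $\|v\|^2\le n$, and let $a=\|U^\top v-x\|/\sqrt n$. Run Pref-Rank with the difference embedding of $U$ and $C\ge nm^2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

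$$
d(\sigma^*,\hat\sigma)=O\left(\frac a{\sqrt\delta}+\frac{r+\ln(1/\delta)}m\right).
$$

*In particular, $\mathbb E\,d(\sigma^*,\hat\sigma)=O(a+r/m)$.*

**Remark 1.** Bounding SVM error by the number of support vectors is an established technique. We adapt the stable compression argument of Bousquet et al. (2020); see also Hanneke and Kontorovich (2021) and, for soft margins, Campi and Garatti (2021). The step specific to ranking uses the even spacing of the ranks. It turns a least-squares error $a$ into a hinge loss $O(a)$, so that $O(r+am)$ support vectors typically suffice.

## 4 Choice of Embeddings

### 4.1 Kronecker Embedding of a Nearly Regular Subgraph

Deleting edges only adds orthogonality constraints, so $\mathrm{Lab}(H)\subseteq\mathrm{Lab}(G)$ for every spanning subgraph $H$. We use this freedom to equalize degrees.

**Lemma 2 (Nearly regular subgraphs).** *Partition $[n]$ into at most $J$ cells, and let $D\ge1$ be an integer. Then $G$ has a spanning subgraph $H$ such that every edge lies within a cell, every degree is at most $D-1$, and at most $J(D-1)\alpha(G)$ nodes have degree below $D-1$.*

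For such an $H$, the matrix $K=I+A_H/D$ is diagonally dominant, hence positive semidefinite. Thus $K=U^\top U$ for some $U\in\mathrm{Lab}(G)$. This is the labelling of Luz and Schrijver (2005), applied to $H$.

**Theorem 3 (Error with Kron-Lab).** *Let $D\ge1$ be an integer with $fD^2\le1$. Let $H$ be a spanning subgraph of $G$ with maximum degree at most $D-1$, in which at most $\zeta n$ nodes have degree below $D-1$. Suppose that, for some $\rho\ge0$, every edge $\{i,j\}$ of $H$ satisfies*

$$
|i-j|\le\rho n\quad\text{and}\quad|\sigma^*(i)-\sigma^*(j)|\le\rho n .
$$

*Run Pref-Rank with $C=1/(2m)$ and the Kronecker embedding of $U$, where $U^\top U=I+A_H/D$. With probability at least $1-\delta$,*

$$
d(\sigma^*,\hat\sigma)\le16\zeta+64\rho+16\sqrt{\frac{1-f}{nfD}}+32\sqrt{\frac{2\ln(1/\delta)}m}.
$$

**Remark 2.** The proof of (1) asks Step 2 to classify almost all pairs correctly. On a union of $k$ equal cliques, this requires order $k^2$ samples, because different pairs of cliques occupy orthogonal subspaces. Theorem 3 allows almost all scores to be zero. Regularity makes almost every pair equally likely to receive a nonzero score, and then the counts in Step 3 still reveal the ranking.

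### 4.2 Pairwise Difference Orthogonal Embedding

**Corollary 4 (Error with PD-Lab).** *Let $C\ge nm^2$.*

*(a) For every $G$ and $\sigma^*$, some embedding in PD-Lab$(G)$ gives loss $O((\chi(\bar G)+\ln(1/\delta))/m)$ with probability at least $1-\delta$.*

*(b) Some embedding in PD-Lab$(G)$ that depends only on $G$ gives expected loss $O(\eta_\infty+\chi(\bar G)/m)$ for every $\sigma^*$.*

### 4.3 Laplacian Based Embedding

We now leave $\mathrm{Lab}(G)$ and use low-frequency vectors as features, in the manner of Belkin and Niyogi (2004). Let $g_1,\dots,g_n$ be orthonormal right singular vectors of $I-P$, with singular values $s_1\le\dots\le s_n$. Let $U_r$ have rows $g_1^\top,\dots,g_r^\top$, and put

$$
a_r=\Big(\frac1n\sum_{l>r}(g_l^\top x)^2\Big)^{1/2}.
$$

The following procedure chooses $r$ by validation.

> **Spectral Pref-Rank** (for $m\ge2$)
>
> 1. Draw independent uniform subsets $I_1,I_2\subseteq\mathcal P_n$ of size $\lfloor m/2\rfloor$, and a uniform injection $\pi:I_1\cup I_2\to S$. Put $S_1=\pi(I_1)$ and $S_2=\pi(I_2)$.
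> 2. For each $r\in[n]$, run Pref-Rank on $S_1$ with the difference embedding of $U_r$ and $C=nm^2$. Call the output $\hat\sigma_r$.
> 3. Let $X_r$ be the number of pairs of $S_2$ misordered by $\hat\sigma_r$. Return a ranking $\hat\sigma_r$ that minimizes $X_r+r$.

The first step only serves to make $S_1$ and $S_2$ independent. The procedure needs one singular value decomposition and $n$ convex quadratic programs.

**Theorem 5 (Error of Spectral Pref-Rank).** *For every $G$ and $\sigma^*$, with probability at least $1-\delta$,*

$$
d(\sigma^*,\hat\sigma)=O\left(\min_{r\in[n]}\Big\{\frac{a_r}{\sqrt\delta}+\frac rm\Big\}+\frac{\ln(1/\delta)}m\right).
$$

*Moreover,*

$$
\mathbb E\,d(\sigma^*,\hat\sigma)=O\left(\min\Big\{\eta_2+\frac{\kappa(G)}m,\ \frac nm\Big\}\right).
$$

For example, suppose that every item has at least $\Delta\ge1$ neighbours and $\eta_2\le\varepsilon$. Then $O(n/(\Delta\varepsilon))$ pairs give expected loss $O(\varepsilon)$. This saves a factor $\Delta$ over the graph-free optimum.

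## 5 Consistency with Kron-Lab$(G\boxtimes G)$

Combining Lemma 2 with Theorem 3 gives our improvement of (1).

**Theorem 6 (Rank consistency).** *Let $G$, $\sigma^*$ and $m$ be arbitrary. For each value of $R$ below, there is an embedding in Kron-Lab$(G\boxtimes G)$, chosen before $S$ is drawn, such that Pref-Rank with $C=1/(2m)$ satisfies*

$$
d(\sigma^*,\hat\sigma)=O\left(R+\sqrt{\frac{\ln(1/\delta)}m}\right)
$$

*with probability at least $1-\delta$, for every $\delta\in(0,1)$:*

*(a) $R=(\alpha(G)/m)^{1/5}$;*

*(b) $R=\eta_\infty+(\alpha(G)/m)^{1/4}$, with an embedding that depends only on $G$ and $m$;*

*(c) $R=\sqrt{(1-f)/(nf)}$, with $U=I$.*

**Remark 3.** Part (c) is plain counting of observed wins, which is essentially known from Wauthier et al. (2013). We include it because, with $\delta=1/N$, it implies (1) for every $f$. Parts (a) and (b) are the new statements. They give consistency with $m=o(n)$ when $\alpha(G)=o(n)$, provided in (b) that $\eta_\infty\to0$.

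### 5.1 Sample Complexity for Ranking Consistency

The next corollary follows from Theorem 6 with $\delta=1/m$, and from Theorem 5 with Markov's inequality.

**Corollary 7.** *Consider any sequence of graphs $G_n$ and rankings.*

*(a) If $m/\alpha(G_n)\to\infty$, then Pref-Rank is consistent with suitable Kron-Lab embeddings. If also $\eta_\infty\to0$, the embeddings can be built without knowing the rankings.*

*(b) If $m/\kappa(G_n)\to\infty$ and $\eta_2\to0$, then Spectral Pref-Rank is consistent.*

For fixed accuracy and confidence, the existence statement in (a) compares with (1) as follows.

| Graph family | Saha et al. | This paper |
|---|---|---|
| Complete graphs | $n^{4/3}$ | $1$ |
| Unions of $k$ cliques, complements of $k$-colourable graphs | $n^{4/3}k^{2/3}$ | $k$ |
| Graphs with $\vartheta(G)=O(\sqrt n)$ | $n^{5/3}$ | $\sqrt n$ |
| $G(n,q)$ with fixed $q\in(0,1)$ | $n^{5/3}$ | $\log n$ |

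The first and last rows, in both columns, are statements about the existence of an embedding. Those graphs carry no information about the ranking.

### 5.2 Lower Bounds

For $k$ dividing $n$, let $G_{n,k}$ be the disjoint union of $k$ cliques of size $n/k$. For this graph, $\kappa=\alpha=\vartheta=\chi(\bar G)=k$. The first bound holds even when the embedding depends on the ranking.

**Proposition 8.** *Let $k\ge16$ and $m\le N/2$. On $G_{n,k}$, for every $\sigma^*$, every $C$, and every embedding in Kron-Lab or PD-Lab, Pref-Rank with uniformly random tie-breaking has $\mathbb E\,d_K\ge\frac12e^{-16m/k}$.*

On these graphs, the condition $m/\alpha(G)\to\infty$ is therefore necessary as well as sufficient. The second bound applies to all learners.

**Theorem 9 (Minimax lower bound).** *Let $m\le N/2$. Consider any learner, possibly randomized, that sees only $G$ and the labelled sample.*

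*(a) For every $G$, every ranking $\sigma_0$ and every $t\in[2/n,1]$, there is a ranking $\sigma^*$ on which $\mathbb E\,d_K\ge\min\{t,n/m\}/256$, and whose parameters $\eta_2$ and $\eta_\infty$ exceed those of $\sigma_0$ by at most $t$.*

*(b) For $G=G_{n,k}$ and $3/k\le\eta\le1$, there is a ranking with $\eta_\infty\le\eta$ on which*

$$
\mathbb E\,d_K=\Omega\left(\min\Big\{1,\ \eta+\frac km,\ \frac nm\Big\}\right).
$$

**Remark 4.** Part (b) matches Theorem 5 under either notion of locality. Part (a) with $t=1$ recovers the known graph-free bound: without locality, every graph requires $\Omega(n)$ pairs.

## 6 Conclusion and Future Work

In the existence setting of Saha et al., Pref-Rank is consistent once the number of pairs outgrows $\alpha(G)$, and this threshold is tight on unions of equal cliques. For local rankings, a learner can reach the threshold $\kappa(G)\le\alpha(G)$ from the graph alone, at a rate that is minimax optimal on those graphs.

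We do not claim that the exponents $1/5$ and $1/4$ in Theorem 6 are optimal. Finding the best exponents, determining the minimax rate of each individual graph, and extending Theorem 5 to noisy preferences are natural next questions.

# Appendix

## A Two Standard Facts

**Optimality conditions.** Put $z_e=y_e\tilde u_e$, and call $w^\top z_e$ the *margin* of $e$. By the subgradient criterion, $w=w_T$ if and only if some $\beta\in[0,C]^T$ satisfies

$$
w=\sum_{e\in T}\beta_ez_e,\qquad \beta_e=C\ \text{ if } w^\top z_e<1,\qquad \beta_e=0\ \text{ if } w^\top z_e>1. \tag{2}
$$

**Sampling without replacement.** Let $X$ count the elements of a uniform sample of fixed size that fall in a fixed set, and let $\mu=\mathbb EX$. By Hoeffding (1963, Theorem 4), the moment generating function of $X$ is at most that of the corresponding binomial variable. Hence $\mathbb Ee^{X}\le e^{(e-1)\mu}\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. For $t\ge0$, Markov's inequality gives

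$$
\Pr(X\ge2\mu+t)\le e^{-t},\qquad \Pr(X\le\mu/2-t)\le e^{-t}. \tag{3}
$$

We also use $n^2/4\le N\le n^2/2$ throughout.

## B Appendix for Section 3

Call $B\subseteq S$ a *core* if it contains every $e\in S$ with $w_S^\top z_e<1$, and $w_T=w_S$ whenever $B\subseteq T\subseteq S$.

**Lemma 10.** *If the embedding lies in $\mathbb R^r$, there is a core of size at most $r+2F_S(w_S)/C$.*

*Proof.* The vectors $\beta$ that satisfy (2) for $T=S$ and $w=w_S$ form a nonempty polytope. Take an extreme point $\beta$, and let $B$ be its support. By (2), $B$ is a core.

The vectors $z_e$ with $0<\beta_e<C$ are linearly independent, since a dependence would let us perturb $\beta$ in two opposite directions within the polytope. So there are at most $r$ of them. Also, by (2),

$$
\sum_{e\in S}\beta_e=\|w_S\|^2+\sum_{e\in S}\beta_e(1-w_S^\top z_e)=\|w_S\|^2+C\sum_{e\in S}(1-w_S^\top z_e)_+\le2F_S(w_S).
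$$

Thus at most $2F_S(w_S)/C$ coordinates of $\beta$ equal $C$. ∎

The next lemma is the block argument of Bousquet et al. (2020), adapted to soft margins and to sampling without replacement.

**Lemma 11.** *Fix an integer $s\ge1$ and $t>0$. With probability at least $1-e^{-t}$, the following holds: if a core of size at most $s$ exists, then at most $(7s+4t)N/m$ pairs of $\mathcal P_n$ have margin below $1$ under $w_S$.*

*Proof.* We may assume $7s+4t<m$. Put $\varepsilon=(6s+4t)/m$. List $S$ in random order and cut the list into $2s$ blocks of fixed sizes, each at least $\lfloor m/(2s)\rfloor\ge m/(4s)$.

Fix $s$ of the block positions, let $T$ be the union of those blocks, and put

$$
M_T=\{e\in\mathcal P_n\setminus T:\ w_T^\top z_e<1\}.
$$

Given $T$, the set $S\setminus T$ is a uniform subset of $\mathcal P_n\setminus T$ of size at least $m/4$. So the probability that $|M_T|>\varepsilon N$ and $M_T\cap S=\emptyset$ is at most $e^{-\varepsilon m/4}$. There are at most $4^s$ choices of blocks, and $4^se^{-\varepsilon m/4}\le e^{-t}$.

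Suppose that none of these events occurs, and let $B$ be a core with $|B|\le s$. Choose $s$ blocks whose union $T$ contains $B$. Then $w_T=w_S$ and $M_T\cap S=\emptyset$, so $|M_T|\le\varepsilon N$. Every pair with margin below $1$ lies in $M_T\cup B$, and this set has size at most $\varepsilon N+s\le(7s+4t)N/m$. ∎

### B.1 Proof of Theorem 1

Put

$$
\xi=U^\top v-x,\qquad \gamma=\max\{a/\sqrt\delta,\ 1/m\},\qquad w_0=v/\gamma,\qquad t=\ln(3/\delta).
$$

Then $\|w_0\|^2\le nm^2\le C$.

*The hinge loss of $w_0$.* Let $\Delta_{ij}=|x_i-x_j|$. The margin of $(i,j)$ under $w_0$ is at least $(\Delta_{ij}-|\xi_i|-|\xi_j|)/\gamma$. Therefore

$$
(1-w_0^\top z_{ij})_+\le\mathbf 1\{\Delta_{ij}<2\gamma\}+\frac{h_{ij}}\gamma,
\qquad h_{ij}=\Big(|\xi_i|-\frac{\Delta_{ij}}4\Big)_++\Big(|\xi_j|-\frac{\Delta_{ij}}4\Big)_+ .
$$

For each $i$ and each integer $l\ge1$, at most two nodes $j$ have $\Delta_{ij}=l/n$. Hence

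$$
\sum_{(i,j)\in\mathcal P_n}h_{ij}\le\sum_i2\int_0^\infty\Big(|\xi_i|-\frac l{4n}\Big)_+dl=4n\|\xi\|^2=4n^2a^2\le16Na^2 .
$$

By Markov's inequality, $\sum_{(i,j)\in S}h_{ij}\le48ma^2/\delta\le48m\gamma^2$ with probability at least $1-\delta/3$.

At most $2\gamma n(n-1)=4\gamma N$ pairs have $\Delta_{ij}<2\gamma$. By (3), at most $8\gamma m+t$ of them lie in $S$, with probability at least $1-\delta/3$. On these two events,

$$
\frac{2F_S(w_S)}C\le\frac{2F_S(w_0)}C\le1+112\gamma m+2t .
$$

*From hinge loss to margins.* By Lemma 10, there is then a core of size at most $s=\lfloor r+1+112\gamma m+2t\rfloor$, a number that does not depend on $S$. Apply Lemma 11 with this $s$. With probability at least $1-\delta$ overall, the fraction of pairs with margin below $1$ is $O(\gamma+(r+t)/m)$.

*From margins to the ranking.* Put $\theta_i=w_S^\top u_i$. Then $\phi_{ij}=\theta_i-\theta_j$ and $c(i)=|\{j:\theta_j<\theta_i\}|$. So $\theta_i>\theta_j$ implies $c(i)>c(j)$, and every pair with positive margin is ordered correctly. This proves the first claim.

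The algorithm does not depend on $\delta$. Integrating the bound on the $(1-\delta)$-quantile of the loss over $\delta\in(0,1)$ gives the bound on the expectation. ∎

## C Appendix for Section 4

### C.1 Proof of Lemma 2

For $D=1$, take the empty subgraph. Otherwise, let $H$ be inclusion-maximal among the spanning subgraphs with all edges inside cells and maximum degree at most $D-1$.

Fix a cell, and let $W$ be the set of its nodes with $H$-degree at most $D-2$. By maximality, every edge of $G[W]$ belongs to $H$. So $G[W]$ has maximum degree at most $D-2$ and is $(D-1)$-colourable. Each colour class is independent in $G$, which gives $|W|\le(D-1)\alpha(G)$. Summing over the cells proves the lemma. ∎

### C.2 Proof of Theorem 3

Let $B_i$ be the closed neighbourhood of $i$ in $H$. Then $|B_i|\le D$. The entry $K_{ia}$ is positive for $a\in B_i$ and zero otherwise.

*Step 1: the scores.* The vectors $z_e$ have unit norm. So all margins under $w=C\sum_{e\in S}z_e$ are at most $Cm<1$, and (2) gives $w_S=w$. Thus

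$$
\phi_{ij}=C\sum_{(a,b)\in S}y_{ab}K_{ia}K_{jb}. \tag{4}
$$

For $i<j$, put $T_{ij}=(B_i\times B_j)\cap\mathcal P_n$ and $Z_{ij}=\mathbf 1\{S\cap T_{ij}\ne\emptyset\}$. Set $T_{ji}=T_{ij}$ and $Z_{ji}=Z_{ij}$. If $Z_{ij}=0$, the pair is awarded to neither node.

Call a pair *good* if $|B_i|=|B_j|=D$, $|i-j|>2\rho n$ and $|\sigma^*(i)-\sigma^*(j)|>2\rho n$. The number $M$ of other pairs satisfies

$$
M\le(\zeta+4\rho)n^2 .
$$

If $i<j$ is good, then every $(a,b)\in B_i\times B_j$ has $a<b$ and $y_{ab}=y_{ij}$. In particular, $B_i\cap B_j=\emptyset$ and $|T_{ij}|=D^2$. By (4), a good pair with $Z_{ij}=1$ is awarded to its true winner.

*Step 2: the variance of the counts.* Let

$$
\psi(t)=\prod_{l=0}^{t-1}\Big(1-\frac m{N-l}\Big)_+
$$

be the probability that $S$ avoids a given set of $t$ pairs. The factors are nonincreasing in $l$. Hence $\psi(t+t')\le\psi(t)\psi(t')$ for $t+t'\le N$, and $\psi(t)\le(1-f)^t$. Since $fD^2\le1$, we have $D^2\le N$ and

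$$
p:=1-\psi(D^2)\ge1-e^{-fD^2}\ge fD^2/2. \tag{5}
$$

Every pair has $\mathbb EZ_{ij}\le p$, with equality for good pairs.

Suppose that $\{i,j\}$ and $\{i,j'\}$ are good, possibly with $j=j'$, and let $t=|T_{ij}\cap T_{ij'}|$. A common pair has one endpoint in $B_i$ and the other in $B_j\cap B_{j'}$, so $t\le D|B_j\cap B_{j'}|$. Moreover,

$$
\operatorname{Cov}(Z_{ij},Z_{ij'})=\psi(2D^2-t)-\psi(D^2)^2\le\psi(D^2)\big[\psi(D^2-t)-\psi(D^2)\big]\le(1-f)ft .
$$

The last step holds because the bracket is at most the probability that $S$ meets a given set of $t$ pairs.

Let $\tilde c(i)$ be the sum of $Z_{ij}$ over the good pairs whose true winner is $i$. Since $\sum_{j,j'}|B_j\cap B_{j'}|=\sum_b|B_b|^2\le nD^2$,

$$
\operatorname{Var}\tilde c(i)\le f(1-f)nD^3. \tag{6}
$$

*Step 3: the expected deviation.* Let $c^*(i)=n-\sigma^*(i)$ be the true number of wins of $i$, and put

$$
\Phi=\frac{\|c-pc^*\|_1}{pn^2}.
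$$

Only pairs that are not good contribute to $c-\tilde c$ or to $pc^*-\mathbb E\tilde c$. So $\mathbb E\|c-\tilde c\|_1\le pM$ and $\|pc^*-\mathbb E\tilde c\|_1=pM$. With (5) and (6), this gives

$$
\mathbb E\Phi\le\frac{2M}{n^2}+\frac{\sqrt{f(1-f)nD^3}}{pn}\le2\zeta+8\rho+2\sqrt{\frac{1-f}{nfD}}. \tag{7}
$$

*Step 4: concentration.* A sampled pair $(a,b)$ enters (4) only when $i\in B_a$ and $j\in B_b$. Replacing one element of $S$ therefore changes at most $2D^2$ scores. It changes $\Phi$ by at most

$$
\frac{4D^2}{pn^2}\le\frac8{fn^2}\le\frac4m .
$$

Reveal the elements of $S$ in random order. Given the past, the completions that follow two possible values of the next element can be coupled by transposing those values. The resulting sets differ by at most one replacement. So the Doob martingale of $\Phi$ has increments bounded by $4/m$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

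$$
\Phi\le\mathbb E\Phi+4\sqrt{2\ln(1/\delta)/m}. \tag{8}
$$

*Step 5: sorting.* We use a rearrangement argument, as in Coppersmith et al. (2006). The vector $\hat c(i)=n-\hat\sigma(i)$ arranges $0,\dots,n-1$ in the same order as $c$. It therefore minimizes the $\ell_1$ distance to $c/p$ among all arrangements of these numbers, one of which is $c^*$. Hence

$$
\|\hat\sigma-\sigma^*\|_1\le\|\hat c-c/p\|_1+\|c/p-c^*\|_1\le2n^2\Phi .
$$

Thus $d_K\le d_S\le8\Phi$, and (7) and (8) complete the proof. ∎

### C.3 Proof of Corollary 4

Partition $G$ into $k=\chi(\bar G)$ cliques, and let $q(i)$ be the clique containing $i$. Write $\mathbf e_1,\dots,\mathbf e_k$ for the standard basis of $\mathbb R^k$.

For (a), take $u_i=\mathbf e_{q(i)}\otimes(x_i,\sqrt{1-x_i^2})$ and $v=\sum_q\mathbf e_q\otimes(1,0)$. Non-adjacent nodes lie in different cliques, so $U\in\mathrm{Lab}(G)$. Also $\|v\|^2=k\le n$ and $U^\top v=x$. Apply Theorem 1 with $r=2k$ and $a=0$.

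For (b), take $u_i=\mathbf e_{q(i)}$, and let $v_q$ be the value of $x$ at any one node of clique $q$. Then $\|v\|^2\le n$ and $a\le\eta_\infty$. Apply Theorem 1 with $r=k$. ∎

### C.4 Proof of Theorem 5

*Independence.* Given $I_1$ and $I_2$, the map $\pi$ is a uniform injection into $\mathcal P_n$, because $S$ is uniform. So $\pi$ is distributed as the restriction of a uniform permutation of $\mathcal P_n$ that is independent of $I_1,I_2$. It follows that $S_1$ and $S_2$ are independent uniform samples of size $m'=\lfloor m/2\rfloor\ge m/3$.

*Validation.* Fix $r\in[n]$ and put $t=\ln(3/\delta)$. Given $S_1$, the variable $X_l$ has mean $\mu_l=m'd_K(\sigma^*,\hat\sigma_l)$. By (3) and $\sum_{l\ge1}e^{-l}<1$, with probability at least $1-2\delta/3$,

$$
X_r\le2\mu_r+t\qquad\text{and}\qquad X_l\ge\mu_l/2-l-t\ \text{ for all } l.
$$

The selected index $\hat r$ then satisfies

$$
\mu_{\hat r}\le2(X_{\hat r}+\hat r+t)\le2(X_r+r+t)\le4\mu_r+2r+4t .
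$$

To bound $\mu_r$, apply Theorem 1 to $S_1$ and $U_r$, with $v=U_rx$ and failure probability $\delta/3$. Here $\|v\|^2\le\|x\|^2\le n$ and $a=a_r$. Choosing the best $r$, which does not depend on the sample, gives the first claim. Integrating over $\delta$ gives

$$
\mathbb E\,d(\sigma^*,\hat\sigma)=O(a_r+r/m)\qquad\text{for every } r. \tag{9}
$$

*Choice of dimension.* Since $a_n=0$, (9) gives the bound $O(n/m)$.

For the other bound, let $r$ be the number of singular values $s_l\le1/2$. We have $r\ge1$, because $I-P$ annihilates constant vectors. We count these values with a Frobenius norm, as is usual for the threshold rank of dense graphs (see Oveis Gharan and Trevisan 2012). For $l\le r$ we have $\|Pg_l\|\ge1-s_l\ge1/2$. Therefore

$$
\frac r4\le\sum_{l=1}^n\|Pg_l\|^2=\|P\|_F^2=\sum_i\frac1{1+\deg i}=\kappa(G).
$$

On the other hand,

$$
n\eta_2^2=\sum_{l=1}^ns_l^2(g_l^\top x)^2\ge\frac{na_r^2}4 .
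$$

So $r\le4\kappa(G)$ and $a_r\le2\eta_2$. Substituting in (9) completes the proof. ∎

## D Appendix for Section 5

### D.1 Proof of Theorem 6

Part (c) is Theorem 3 with $H$ empty, $D=1$ and $\zeta=\rho=0$.

Write $\alpha=\alpha(G)$. For (a) and (b) we may assume $m\ge\alpha$, since the loss is bounded. Put $q=2$ for (a) and $q=1$ for (b), and define

$$
\varepsilon=\Big(\frac\alpha m\Big)^{1/(q+3)},\qquad L=\lceil1/\varepsilon\rceil,\qquad D=\min\Big\{\Big\lceil\frac{\varepsilon^{q+1}n}\alpha\Big\rceil,\ \lfloor f^{-1/2}\rfloor\Big\}.
$$

Then $D\ge1$ and $fD^2\le1$.

For (b), partition the nodes according to $\lceil Li/n\rceil$. For (a), partition them according to both $\lceil Li/n\rceil$ and $\lceil L\sigma^*(i)/n\rceil$. There are at most $L^q\le4\varepsilon^{-q}$ cells. Lemma 2 gives a subgraph $H$ to which Theorem 3 applies with

$$
\zeta=\frac{L^q(D-1)\alpha}n\le4\varepsilon .
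$$

In (a) we can take $\rho=\varepsilon$. In (b) we can take $\rho=\max\{\varepsilon,\eta_\infty\}$, and $H$ does not depend on $\sigma^*$.

It remains to bound $nfD$ from below. We use $n^2f\ge2m$, $\lfloor f^{-1/2}\rfloor\ge f^{-1/2}/2$ and $m\ge\varepsilon^{-4}$ to get

$$
nfD\ge\min\Big\{\frac{2m\varepsilon^{q+1}}\alpha,\ \sqrt{\frac m2}\Big\}\ge\frac1{2\varepsilon^2}.
$$

So the third term in Theorem 3 is $O(\varepsilon)$, and both parts follow. ∎

### D.2 Proof of Proposition 8

Call a node *unseen* if its clique contains no endpoint of a sampled pair. If $i$ is unseen, then $u_i\perp u_a$ for every sampled endpoint $a$. By (2), $w_S$ lies in the span of the sampled vectors $\tilde u_e$.

For a Kronecker embedding, every pair containing an unseen node therefore has score zero, so that node has count zero. For a difference embedding, every unseen node has $w_S^\top u_i=0$. In both cases all unseen nodes have the same count, and any two of them are misordered with conditional probability $1/2$.

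Fix two nodes. At most $(2n/k)(n-1)=4N/k$ pairs meet their cliques. Since $m\le N/2$ and $k\ge16$, both nodes are unseen with probability at least

$$
\prod_{l=0}^{m-1}\Big(1-\frac{4N/k}{N-l}\Big)\ge\Big(1-\frac8k\Big)^m\ge e^{-16m/k}.
$$

Averaging over pairs of nodes proves the claim. ∎

### D.3 Proof of Theorem 9

Let $s\ge1$ be an integer, and let $u$ be a real number with

$$
\frac12\le u\le\min\Big\{\frac n{4s},\ \frac N{4ms^2}\Big\}. \tag{10}
$$

Put $b=\lfloor u+3/2\rfloor$. Then $b\ge\max\{2,u\}$, $bs\le4us\le n$, $b-1\le2u$ and $2b-3\le2u$.

Start from a ranking $\sigma_0$. Cut its first $bs\lfloor n/(bs)\rfloor$ positions into *runs* of $s$ consecutive items, and group these into *blocks* of $b$ consecutive runs. Draw $\sigma^*$ by permuting the runs of each block uniformly and independently, keeping the order inside each run.

**Lemma 12.** *Under this distribution of $\sigma^*$, every learner has $\mathbb E\,d_K\ge us/(16n)$.*

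*Proof.* Fix two runs $Q,Q'$ of one block. Exactly $(2b-3)s^2$ pairs join two different runs of that block and meet $Q\cup Q'$. Let $\mathcal E$ be the event that $S$ contains none of them. It depends only on $S$, and by (10),

$$
\Pr(\mathcal E)\ge1-(2b-3)s^2m/N\ge1/2 .
$$

Exchanging the positions of $Q$ and $Q'$ preserves the distribution of $\sigma^*$ and reverses every pair in $Q\times Q'$. On $\mathcal E$, it changes no observed label. So each of these $s^2$ pairs is misordered with probability at least $1/4$. Summing over blocks and pairs of runs,

$$
\mathbb E\,d_K\ge\frac1{4N}\Big\lfloor\frac n{bs}\Big\rfloor\binom b2s^2\ge\frac1{2n^2}\cdot\frac n{2bs}\cdot\frac{b^2s^2}4=\frac{bs}{16n}\ge\frac{us}{16n}. \qquad∎
$$

Some ranking in the support of the distribution has expected loss at least this average.

*Part (a).* Take $s=1$ and $u=\min\{tn/4,\ N/(4m)\}$, which satisfy (10). Lemma 12 gives loss at least $\min\{t,n/m\}/256$. Each item moves by at most $b-1\le tn/2$ positions, so each coordinate of $x$ changes by at most $t/2$. Since $P$ is row-stochastic, both $\eta_2$ and $\eta_\infty$ increase by at most $t$.

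*Part (b).* Let $\sigma_0$ list the cliques one after another, so that it has $\eta_\infty\le1/k\le\eta/3$. Part (a) with $t=2\eta/3$ gives a ranking with $\eta_\infty\le\eta$ and expected loss

$$
\Omega(\min\{\eta,\ n/m\}). \tag{11}
$$

Next we obtain a ranking with $\eta_\infty\le\eta$ and expected loss

$$
\Omega(\min\{1,\ k/m\}). \tag{12}
$$

If $m>k^2/8$, then $k/m\le3\eta$ and $k/m\le n/m$, so (11) implies (12). If $m\le k^2/8$, take $s=n/k$ and $u=\min\{k/4,\ k^2/(16m)\}$, which satisfy (10). The runs are now cliques, so every ranking in the support has $\eta_\infty\le1/k$. Lemma 12 then gives (12).

Finally,

$$
\min\{1,\ \eta+k/m,\ n/m\}\le\min\{\eta,\ n/m\}+\min\{1,\ k/m\},
$$

so the larger of (11) and (12) proves the claim. ∎
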